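# Homomorphism-Closed Queries on Probabilistic Graphs: A Dichotomy in the Plane, and Tractable Unbounded Queries in Every Positive Genus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli and Ceylan proved that, over signatures of arity two, probabilistic query evaluation is #P-hard for every homomorphism-closed query that is not equivalent to a safe union of conjunctive queries. We determine which bounds on the orientable genus of the input this classification survives. It survives on planar inputs. Every homomorphism-closed query of arity two either agrees with a safe union of conjunctive queries on all planar instances, or is #P-hard on planar instances whose degree is bounded by a constant depending only on the query. Hardness is under Turing reductions, with arbitrary rational probabilities. In contrast, for every $g\ge1$ we construct a homomorphism-closed query that has infinitely many minimal models of genus at most $g$, and yet is tractable on all inputs of genus at most $g$. If $\mathrm{FP}\neq\#\mathrm P$, we also obtain a query that is neither tractable nor #P-hard on these inputs.

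## 1. Introduction

A tuple-independent database (TID) models uncertain data by keeping each fact independently with a given probability. *Probabilistic query evaluation* for a fixed Boolean query $Q$, written $\mathrm{PQE}(Q)$, asks for the probability that $Q$ holds on an input TID. Dalvi and Suciu [DS12] showed that a union of conjunctive queries (UCQ) is either *safe*, meaning that this problem is in polynomial time, or #P-hard. Amarilli and Ceylan [AC22] extended this to all homomorphism-closed queries on *probabilistic graphs*, that is, TIDs of arity two. They proved that every such query is #P-hard if it is *unbounded*, i.e., not equivalent to a UCQ.

Their theorem leaves open how complicated the hard instances must be. Its reductions select an edge $(u,v)$ in a model of the query and make many copies of $u$ and $v$, all attached to the same surrounding elements. The degree is then unbounded, and three shared neighbours already create a $K_{3,3}$. Starting from a planar source problem does not remove this obstacle. Moreover, planarity can change the complexity of a counting problem, as it does for perfect matchings [Kas67]. We therefore ask whether the dichotomy holds for probabilistic graphs drawn in the plane, or on another fixed orientable surface.

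Our main result is that it holds in the plane. A homomorphism-closed query of arity two either agrees with a safe UCQ on planar instances, or is #P-hard on planar instances of bounded degree, with a bound depending on the query. Our second result is that the plane cannot be replaced by any other orientable surface. In every positive genus there is a query that stays unbounded but becomes tractable, and, unless $\mathrm{FP}=\#\mathrm P$, there is a query of intermediate complexity.

The difficulty in the main result is that a model may be a triangulation, in which no element can be duplicated without losing planarity. We instead use the whole model as a tile, and glue it to mirror images of itself. A large patch of tiles then plays the role of a single element. Nothing is known in advance about the value of the query on the glued instances. Four reductions show that, unless the query is hard, this value is forced step by step, until the model falls apart into stars. A separate argument classifies the queries that depend only on stars.

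Sections 2 and 3 give related work and preliminaries, and Section 4 states the results. Section 5 sets up the gluing, and Sections 6 and 7 contain the four reductions. Section 8 treats stars, and Section 9 treats positive genus. Section 10 concludes.

## 2. Related Work

The closest work is [AC22], which builds in part on results of Jung and Lutz [JL12] for ontology-mediated queries. We take three ideas from [AC22]: simplifying a model until only stars remain, folding the bad worlds of a bipartite coding onto a back-and-forth path, and turning a source-to-target cut into a homomorphism. Its minimal tight patterns and fine dissociation need not respect planarity, and we do not use them. Later work strengthened the hardness results by restricting the *probabilities*, for UCQs [KS21] and for unbounded queries [Ama23]. We restrict the *graph* and allow arbitrary probabilities, so our result is incomparable with these.

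Restrictions on the graph have mostly been studied through treewidth. Monadic second-order queries are tractable on instances of bounded treewidth [ABS15]. Certain specific queries are hard, under randomized reductions, on every constructible family of unbounded treewidth [ABS16, AM22], but these queries are not homomorphism-closed. We know of no earlier classification of queries on planar TIDs, even for UCQs.

Planar dichotomies are known for other counting frameworks, such as Boolean constraint problems [CLX17] and graph homomorphisms [LM26], where planarity gives additional tractable cases. We do not rely on them. Section 8 uses Möbius inversion, as in [DS12], and a rank-one criterion of the kind familiar from partition functions [BG05].

## 3. Preliminaries

**Instances.** A signature $\sigma$ is a finite set of binary relations. Unary predicates can be coded by *loops* $R(a,a)$, as in [AC22]. We write $\sigma^\leftrightarrow=\sigma\cup\{R^-\mid R\in\sigma\}$, where $R^-(a,b)$ stands for $R(b,a)$. An *instance* $I$ is a finite set of facts, and $\mathrm{dom}(\cdot)$ denotes the elements occurring in an instance or a fact.

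The *Gaifman graph* of $I$ joins two distinct elements when they occur in a common fact. Connectivity, planarity, degree and (orientable) genus of $I$ refer to this graph. We write $I\sqcup J$ for disjoint union, and $I\to J$ if there is a homomorphism from $I$ to $J$. A *star* is an instance in which some element, the *centre*, occurs in every fact.

**Queries.** A Boolean query $Q$ is *homomorphism-closed* if $I\models Q$ and $I\to J$ imply $J\models Q$. A model is *minimal* if no proper subinstance is a model. We identify an instance $I$ with the conjunctive query (CQ) that holds on $J$ when $I\to J$. The two constant queries count as UCQs.

**Probabilistic query evaluation.** A TID is an instance with a rational probability for each fact. A *possible world* keeps each fact independently with its probability. The problem $\mathrm{PQE}(Q)$ asks for the probability that the possible world satisfies $Q$. A UCQ $Q$ is *safe* if $\mathrm{PQE}(Q)$ is in FP on all TIDs. All reductions are polynomial-time Turing reductions.

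We often describe a TID by certain facts and independent *switches*, each of which adds one fact when it is on. Several switches may add the same fact, or a certain one, and this still describes a TID. A *world* is then a setting of the switches. The following interpolation argument is standard, see, e.g., [PB83].

**Observation 3.1.** *Give each switch a weight 1 or 2, and let the weight of a world be the total weight of the switches that are off. Suppose that no world of weight less than $n$ violates $Q$. Then the worlds of weight $n$ that violate $Q$ can be counted in polynomial time, with an oracle for $\mathrm{PQE}(Q)$ on the same instance.*

*Proof.* Turn off a switch of weight $w$ with probability $\varepsilon^w$. The probability of $\neg Q$ is a polynomial in $\varepsilon$ of degree at most twice the number of switches. We interpolate it and read the coefficient of $\varepsilon^n$. ∎

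**Problems.** We reduce from three known problems.

**Theorem 3.2.** *The following problems are #P-hard:*

1. *counting the independent sets of a planar bipartite graph of degree at most a fixed constant [Vad01];*
2. *counting the matchings of a planar bipartite graph [Vad01];*
3. *planar reliability: given an undirected plane graph of degree at most three, with independent edge probabilities and two distinct terminals on the outer face, compute the probability that the terminals are connected [Pro86].*

## 4. Result Statement

We call $Q$ *planar-hard* if, for some constant $d$, the problem $\mathrm{PQE}(Q)$ is #P-hard on planar instances of degree at most $d$.

**Theorem 4.1 (Planar dichotomy).** *Let $Q$ be a homomorphism-closed query over an arity-two signature. If $Q$ agrees with a safe UCQ on all planar instances, then $\mathrm{PQE}(Q)$ is in FP on planar instances. Otherwise, $Q$ is planar-hard.*

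The condition has to refer to planar instances. For example, "the instance is not 5-colourable" is unbounded, but on planar instances it only asks for a loop.

For $x\in\mathrm{dom}(I)$, let $I_x$ be the star of all facts containing $x$. Let $\mathrm{St}(I)$ be the disjoint union of the $I_x$, and let $Q^\star$ be the query that holds on $I$ when $\mathrm{St}(I)\models Q$. Since $\mathrm{St}(I)\to I$, the query $Q^\star$ implies $Q$. The dichotomy follows from two statements, in which $Q$ is as in Theorem 4.1.

**Theorem 4.2.** *If some planar model of $Q$ violates $Q^\star$, then $Q$ is planar-hard.*

**Theorem 4.3.** *The query $Q^\star$ is a UCQ, and it is safe or planar-hard.*

*Proof of Theorem 4.1.* Tractability is immediate, as possible worlds of planar TIDs are planar. Suppose that $Q$ is not planar-hard. By Theorem 4.2, it agrees with $Q^\star$ on planar instances. So $Q^\star$ is not planar-hard either, and it is a safe UCQ by Theorem 4.3. ∎

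In particular, $Q$ is planar-hard whenever it has infinitely many planar minimal models up to isomorphism. For many query languages, the planar classification coincides with the general one.

**Corollary 4.4.** *Let $Q$ be a finite or infinite union of planar CQs of arity two, for instance a two-way regular path query. Then $Q$ is equivalent to a safe UCQ on all instances, or it is planar-hard.*

*Proof.* If $Q$ is not planar-hard, then $Q^\star$ is a safe UCQ satisfied by every disjunct of $Q$. Hence $Q$ implies $Q^\star$, and the converse always holds. ∎

Finally, we show that planarity cannot be relaxed to bounded genus.

**Theorem 4.5.** *For every $g\ge1$, there is an arity-two signature over which:*

1. *some homomorphism-closed query has infinitely many non-isomorphic minimal models of genus at most $g$, and its PQE problem is in FP on instances of genus at most $g$;*
2. *if $\mathrm{FP}\ne\#\mathrm P$, some homomorphism-closed query can be tested in polynomial time on instances of genus at most $g$, and its PQE problem on these instances is neither in FP nor #P-hard.*

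**Proof outline.** For Theorem 4.2, we assume that $Q$ is not planar-hard. We show that a component of a planar model, if it is not a star, can be replaced by three disjoint copies that each miss one fact. Section 5 defines *robust networks*, which are models that remain models when certain tiles are enlarged into arbitrary patches. Section 6 shows that robust networks can be cut apart, and Section 7 shows that suitable ones exist. Theorems 4.3 and 4.5 are proved independently in Sections 8 and 9.

## 5. Gluing Copies of a Model

We first choose the three facts along which copies will be glued.

**Definition 5.1.** A *frame* of a connected planar instance $C$ is a triple of distinct facts $F_1,F_2,F_3\in C$ with two properties.

- No element occurs in all three facts.
- We can write $\mathrm{dom}(F_i)=\{x_i,y_i\}$, possibly with $x_i=y_i$, so that the clockwise walk around the outer face of some plane drawing of $C$ visits $x_1,y_1,x_2,y_2,x_3,y_3$ in this cyclic order. Consecutive entries may be the same visit.

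**Lemma 5.2.** *Every connected planar instance that is not a star has a frame.*

*Proof.* If the Gaifman graph has a cycle, then the boundary of the outer face contains a cycle. Take one fact on each of three consecutive edges of that cycle.

Otherwise the Gaifman graph is a tree. The domains of the facts are subtrees with no common vertex, so two of them are disjoint, by the Helly property. Take these two facts, and a fact on an edge of the shortest path between them.

In both cases, the three facts have no common element and lie on distinct edges or vertices of the outer face. Number them in the order in which the walk meets them. ∎

Until the end of Section 7, we fix a homomorphism-closed query $Q$, a connected planar instance $C$ with a frame, and a planar instance $N$ called the *context*. We write $C_i=C\setminus\{F_i\}$. Gluings are described by edge-coloured graphs, in the manner of chamber systems [Tit81].

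**Definition 5.3.** A *diagram* $D$ is a finite multigraph whose edges have colours in $\{1,2,3\}$ and whose nodes are labelled by subsets of $C$. Its *instance* $[D]$ is built as follows.

- Take one copy of $\mathrm{dom}(C)$ for each node, carrying the facts of its label.
- For each edge of colour $i$ and each $z\in\mathrm{dom}(F_i)$, identify the copies of $z$ at the two ends.

We call $D$ *accepted* if $N\sqcup[D]\models Q$, and *rejected* otherwise.

A *folding* of $D$ into $D'$ sends each node to a node whose label contains its own. It sends the ends of each edge either to a single node or to the ends of an edge of the same colour.

For example, if $C$ is a triangle and all labels are $C$, then $[D]$ consists of triangles glued along corresponding sides. A folding induces a homomorphism $[D]\to[D']$, so $D'$ is accepted whenever $D$ is. In all reductions of Sections 6 and 7, we tacitly add a certain, disjoint copy of $N$.

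**Definition 5.4.** A diagram is *flat* if it is drawn in the plane and its nodes are properly coloured black and white, in such a way that:

- the edges at each node have distinct colours;
- at each node of degree three, the colours $1,2,3$ appear clockwise if the node is black, and anticlockwise if it is white.

A *comb* is a path with edges coloured alternately 1 and 2, with edges of colour 3 leaving some of its nodes, all on the same side. The cyclic order of the colours alternates along a comb. Hence one of its two black-and-white colourings satisfies Definition 5.4.

**Lemma 5.5.** *If $D$ is flat, then $[D]$ is planar. If moreover every path of $D$ using at most two colours has at most $k$ nodes, then $[D]$ has degree at most $k\,|\mathrm{dom}(C)|$.*

*Proof.* Draw $C$ in a small disc around each black node, and its mirror image around each white node. Along each edge of colour $i$, draw one curve joining the two copies of $x_i$ and one joining the two copies of $y_i$. The curves leave each disc without crossing, by Definitions 5.1 and 5.4. The two curves along an edge do not cross, because the discs at its ends have opposite orientations. Contracting all curves gives a planar graph containing the Gaifman graph of $[D]$.

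Every $z\in\mathrm{dom}(C)$ is missing from some $F_i$. So the nodes sharing one copy of $z$ form a path or cycle using at most two colours, which gives the degree bound. ∎

We now formalize the idea that a patch of tiles acts as one element.

**Definition 5.6.** A *network* is a diagram consisting of distinguished nodes, the *hubs*, joined by internally disjoint paths, the *links*. Consecutive edges of a link have different colours.

An *expansion* of a network replaces each hub by a connected diagram, its *region*, all of whose nodes have the label of the hub. Each link end at the hub is attached to some node of the region. The network is *robust* if all its expansions are accepted.

A *morphism* of networks is a folding that sends hubs to hubs, and sends each link either bijectively onto a link or entirely to one hub.

A network is an expansion of itself, so robust networks are accepted. Expansions need not be planar.

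A word is *$\ell$-rich* if it is a concatenation of $\ell$ words that each contain all three colours. Consider a path with an $\ell$-rich colour word and labels contained in a set $\tau$. It can be folded, ends to ends, onto any path with at most $\ell$ edges and all labels equal to $\tau$: use each of the $\ell$ factors to cross at most one edge.

An *$\ell$-expansion* is an expansion in which each region consists of a connected *body* and one separate *arm* for each link end. The arm is a path with an $\ell$-rich word, leading from the body to the node where the link is attached.

**Lemma 5.7.**

1. *If a network $H'$ is not robust, there is $\ell\ge1$ such that every $\ell$-expansion of every network with a morphism to $H'$ is rejected. In particular, if $H$ is robust and has a morphism to $H'$, then $H'$ is robust.*
2. *For fixed $\ell\geq1$, a flat $\ell$-expansion of a given planar network can be computed in polynomial time. The degree of its instance is bounded in terms of $C$, $\ell$, the maximum hub degree and the maximum link length.*

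*Proof.* (1) Take a rejected expansion of $H'$. Choose a base node in each of its regions, and let $\ell$ bound their diameters. Given a morphism from $H$ to $H'$, we fold any $\ell$-expansion of $H$ into this rejected expansion. Each body goes to the base node of the image hub. A link sent to a hub goes to that base node too, together with its two arms. Any other link goes onto its image, and its arms are folded onto shortest paths from the base nodes to the attachment nodes.

(2) Replace each hub by a comb running around it, with one outward arm per link end. Colour the nodes of each comb as Definition 5.4 requires, and colour the nodes of each link alternately. Give each arm the word $(321)^\ell$ followed by one or two letters. Choose the number of letters to respect the node colours. Choose the letters so that consecutive colours differ, also where the arm meets the link.

A path using at most two colours cannot traverse a whole arm, so Lemma 5.5 bounds the degree. ∎

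## 6. Cutting a Robust Network

To *cut* a hub with two link ends is to replace it by two hubs with the same label, one for each link end. This section proves the following.

**Theorem 6.1.** *Assume that $Q$ is not planar-hard. Cutting a hub with two link ends in a robust planar network gives a robust network.*

Let $\tau$ be the label of the hub. Let $\Gamma$ be the network after the cut, with new hubs $s$ and $t$. We reconnect $s$ and $t$ in weaker and weaker ways.

**Definition 6.2.** A *connector* $X$ is a plane network with two distinct *terminal* hubs, a first and a second, on its outer face. All its hubs are labelled $\tau$, and all its other labels are contained in $\tau$.

We write $X^-$ for $X$ with the terminals exchanged, and call $X$ *symmetric* if it is isomorphic to $X^-$. We write $XY$ for series composition, and $\Gamma[X]$ for the planar network obtained by identifying the terminals with $s$ and $t$. Morphisms and isomorphisms of connectors preserve each terminal.

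An *$X$-chain* is a series composition of copies of $X$ and $X^-$. We allow the empty chain, which identifies $s$ and $t$. We call $X$ *free* if $\Gamma[\Theta]$ is robust for every $X$-chain $\Theta$.

**Proposition 6.3.** *Assume that $Q$ is not planar-hard. Let $X$ be free, and let $X'$ be obtained by deleting one fact from the label of one non-hub node of $X$. If $X'$ has a morphism to a symmetric connector $Y$, then $Y$ is free.*

*Proof.* We show by induction on $k$ that $\Gamma[Y^k\Theta]$ is robust for all $X$-chains $\Theta$. The empty chain then gives the claim. The case $k=0$ is the hypothesis.

Suppose that the statement holds for $k$, but that some $\Gamma[Y^{k+1}\Theta]$ is not robust. Take $\ell$ for this network from Lemma 5.7(1). We reduce from planar reliability.

Given a plane graph $G$, build a connector $X_G$ by replacing each edge with a copy of $X$, in an arbitrary direction. In each copy, the fact distinguishing $X$ from $X'$ is controlled by a switch, which is on with the probability of the edge. Our TID is given by a flat $\ell$-expansion of $\Gamma[Y^kX_G\Theta]$. It is planar and has bounded degree.

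If the edges that are on connect the terminals of $G$, a simple path between them gives an $X$-chain $\Theta'$. The network of this world contains the robust network $\Gamma[Y^k\Theta'\Theta]$, so the world is accepted.

Otherwise, send the vertices reachable from the first terminal of $G$ to the first terminal of $Y$, and all other vertices to the second. Collapse every copy of $X$ or $X'$ whose terminals have the same image. The remaining copies are off. They map to $Y$ whatever their direction, because $Y$ is symmetric. The network of this world thus has a morphism to $\Gamma[Y^{k+1}\Theta]$, and the world is rejected.

The probability of $Q$ therefore equals the reliability of $G$. So $Q$ is planar-hard, a contradiction. ∎

Deleting a fact from a link usually destroys its symmetry. To get around this, we delete facts from the middle link of a Wheatstone bridge, which the exchange of the terminals leaves fixed.

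*Proof of Theorem 6.1.* Let $B_0$ be the connector with a single link, of word $123$, whose two inner nodes are labelled $\tau$. Deleting the facts of these two labels one by one gives $B_0,B_1,\dots,B_m$, where both inner labels of $B_m$ are empty. We use two remarks.

- (a) If contracting a copy of $B_0$ to one hub gives a robust network, then the original network is robust. Indeed, each of its expansions is an expansion of the contracted network.
- (b) Removing the link of a copy of $B_m$ does not affect robustness. This link contributes no fact. It also identifies no elements across its two ends, because no element occurs in all of $F_1,F_2,F_3$.

By (a), $B_0$ is free. Suppose that $B_j$ is free for some $j<m$. We show that $B_{j+1}$ is free.

First, let $L$ be the parallel composition of $B_{j+1}$ and $B_{j+1}^-$. It is symmetric and contains $B_{j+1}$, so it is free by Proposition 6.3.

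Next, for $0\le i\le m$, let $W_i$ have terminals $s,t$ and two more hubs $p,q$. It has four copies of $B_{j+1}$, directed as
$$s\to q,\qquad t\to q,\qquad p\to s,\qquad p\to t,$$
and a copy of $B_i$ from $p$ to $q$, called the *bridge*. This is a connector. It is symmetric, as we can exchange $s$ and $t$ while fixing the bridge.

Contracting the bridge of $W_0$ gives $LL$, so $W_0$ is free by (a). Proposition 6.3 now shows in turn that $W_1,\dots,W_m$ are free. By (b), so is the connector $W$ obtained by removing the bridge.

Sending $p$ to $s$ and $q$ to $t$ defines a morphism from $W$ to $B_{j+1}$. By symmetry, $W$ also has a morphism to $B_{j+1}^-$. Thus every $B_{j+1}$-chain receives a morphism from a $W$-chain, and $B_{j+1}$ is free.

By induction $B_m$ is free, and $\Gamma$ is robust by (b). ∎

## 7. Finding Robust Networks

We now construct robust networks and cut them, to obtain the following.

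**Theorem 7.1.** *Assume that $Q$ is not planar-hard. If $N\sqcup C\models Q$, then $N\sqcup C_1\sqcup C_2\sqcup C_3\models Q$.*

Throughout this section, $Q$ is not planar-hard. Our first network is the *ring*. It has three hubs $h_1,h_2,h_3$, labelled $C_1,C_2,C_3$. For $\{i,j,k\}=\{1,2,3\}$, the hubs $h_j$ and $h_k$ are linked by a single edge of colour $i$.

**Proposition 7.2.** *If $N\sqcup C\models Q$, then the ring is robust.*

*Proof.* Suppose that an expansion $Z$ of the ring is rejected, and let $\ell\ge1$ bound the diameters of its regions. For $i\ne j$, let $z_{ij}$ be the end of the link of colour $i$ that lies in the region of $h_j$. We reduce from counting the matchings of a plane bipartite graph.

*Preparing the graph.* Add a dangling half-edge at each vertex. Matchings then correspond to *exact covers*: sets of edges and half-edges that cover each vertex exactly once. While some vertex $v$ has degree greater than three, counting half-edges, move two consecutive edges or half-edges of $v$ to a new vertex, joined to $v$ by a path of length two. This preserves planarity, bipartiteness and the number of exact covers.

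*The coding.* At each vertex, give distinct colours to the incident edge ends and half-edges, in the cyclic order required by Definition 5.4. Consider an edge $uv$ whose ends have colours $r$ and $r'$. Put $a=r+1$ and $b=r'+1$, modulo 3. Choose a colour $m\notin\{a,b\}$, and define $a',b'$ by $\{a,a',m\}=\{b,b',m\}=\{1,2,3\}$. Replace the edge by the path
$$u\ \xrightarrow{\ r\ }\ c_0\ \xrightarrow{\ (a\,a'\,a\,m)^\ell\ }\ c_1\ \xrightarrow{\ (a\,m\,a'\,m)^\ell\ }\ c_2\ \xrightarrow{\ (b\,b'\,b\,m)^\ell\,b\ }\ c_3\ \xrightarrow{\ r'\ }\ v .$$
Consecutive colours differ, the three long segments are $\ell$-rich, and the total length is odd. The number of exact covers is unchanged. A cover that used $uv$ now uses the edges at odd positions, and any other cover uses those at even positions.

Ignoring half-edges, the resulting graph is flat. Its paths using at most two colours have bounded length.

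Put a switch on each edge, with weight 2, and on each half-edge, with weight 1. In a world, the label of a node is $C$ minus the facts $F_i$ for which it has an incident switch of colour $i$ that is off. Each switch controls a single fact, since an edge of colour $i$ identifies the copies of $F_i$ at its ends. By Lemma 5.5, this is a planar TID of bounded degree.

Let $n$ be the number of nodes. A world in which some node is labelled $C$ is accepted. So rejected worlds have weight at least $n$, with equality only if the switches that are off form an exact cover. It remains to show that every exact cover is rejected. Observation 3.1 then counts the exact covers, contradicting that $Q$ is not planar-hard.

*Folding an exact cover into $Z$.* The *type* of a node is the colour of the edge or half-edge covering it, so a node of type $j$ is labelled $C_j$. An edge between nodes of different types $j$ and $k$ has the third colour: if it had colour $j$, say, it would belong to the cover, and both ends would have type $j$.

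Consequently, on any set of nodes that avoids type $i$, sending each node of type $j$ to $z_{ij}$ is a folding. We call this *parking the set at $i$*.

Park each vertex of the prepared graph at $j+1$, where $j$ is its type. We extend this to the path replacing each edge $uv$.

- *The odd positions are used.* Then $u$ has type $r$ and is parked at $a$. The nodes from $u$ to $c_1$ have types in $\{r,a',m\}$, and we park them all at $a$. Likewise, the nodes from $c_2$ to $v$ have types in $\{m,b',r'\}$, and we park them at $b$. All nodes from $c_1$ to $c_2$ have type $m$.
- *The even positions are used.* Then $u$ has some type $j\ne r$. The node $c_0$ has type $r+1\ne j+1$, so we park it at $j+1$ together with $u$. Likewise, we park $c_3$ together with $v$. The nodes from $c_1$ to $c_2$ have types in $\{a,a',b\}$, and we park them at $m$. All nodes from $c_0$ to $c_1$ have type $a$, and all nodes from $c_2$ to $c_3$ have type $b$.

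Each remaining segment is $\ell$-rich, has nodes of a single type $j$, and has both ends already mapped into the region of $h_j$. Fold it onto a shortest path in that region. This completes a folding into $Z$, so the world is rejected. ∎

Cutting the ring will leave pairs of tiles that are still glued along one fact. To separate such a pair, we need a second robust network.

Let $A=C\setminus\{F_1,F_2\}$. For a word $w$, let $P(w)$ be the path with colour word $w$ and all labels $A$, except that we add $F_1$ to the first node and $F_2$ to the last. We call $w$ *accepted* if $P(w)$ is. We write $\overline w$ for the reverse of $w$. Three facts follow from the definitions.

- Subsequences of accepted words are accepted, by folding.
- Replacing a factor $ii$ by $i$, or conversely, does not affect acceptance. The three nodes involved share one copy of $\mathrm{dom}(F_i)$, so the middle node can be skipped. We may thus assume that words are *reduced*, i.e., that consecutive letters differ.
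- If $w$ is accepted, so are $1w$ and $w2$, because their instances contain $[P(w)]$.

**Lemma 7.3.** *Suppose that the word $3$ is accepted. If $w$ is accepted, then so is $\overline w$, and so is $fwf'$ for all $f,f'\in\{1,2\}^*$.*

*Proof.* The second claim follows from the first, since $2w$ is the reverse of $\overline w2$, and $w1$ is the reverse of $1\overline w$. For the first claim, suppose that $w$ is reduced and accepted while $\overline w$ is rejected. We reduce from counting the independent sets of a planar bipartite graph of bounded degree, with sides $U$ and $V$.

Turn each vertex into a hub, and each edge into a link with word $w$, read from $U$ to $V$. Label every node $A$ and take a flat 1-expansion. For $i\in\{1,2\}$, create the following switches:

- for each edge of colour $i$ inside a region, a switch of weight 2 that adds $F_i$ to both ends;
- for each region node that lies on no such edge, a switch of weight 1 that adds $F_i$ to this node.

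Let $n$ be the number of region nodes. A node with both $F_1$ and $F_2$ makes the world accepted, because the empty word is accepted. So rejected worlds have weight at least $n$, with equality only if each region node has exactly one of the two facts.

In a rejected world of weight $n$, adjacent nodes of a region have the same fact. For colours 1 and 2, this is because they share a switch. For colour 3, it is because $P(3)$ is accepted. Hence each region has $F_1$ throughout or $F_2$ throughout.

The worlds of this last form all have weight $n$, and correspond bijectively to sets of vertices. We select $u\in U$ if its region has $F_1$, and $v\in V$ if its region has $F_2$. If two adjacent vertices are selected, the world contains $P(w)$ and is accepted.

Otherwise, we fold the world into $P(\overline w)$. Send the regions with $F_1$ to the first node and those with $F_2$ to the last. Collapse the links whose ends have the same image. Every other link reads $w$ from a region with $F_2$ to a region with $F_1$, and we map it onto $P(\overline w)$ backwards.

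So the rejected worlds of weight $n$ correspond to the independent sets. By Observation 3.1, $Q$ is planar-hard, a contradiction. ∎

The next proof adapts the back-and-forth folding of [AC22, Section 5], with combs in place of elements.

**Lemma 7.4.** *If the word $3$ is accepted, then every word is accepted.*

*Proof.* Let $w$ be a reduced accepted word that begins and ends with 3. We claim that $w'=w\,2\,\overline w\,1\,w$ is accepted. Iterating this from $w=3$ gives accepted $\ell$-rich words for every $\ell$, and every word is a subsequence of one of them.

Suppose that $w'$ is rejected, and take again a plane bipartite graph of bounded degree with sides $U,V$. Replace each vertex by a comb, and each edge by a path with word $w$, read from $U$ to $V$. All labels are $A$. Attach the paths at every second node of each comb: at black nodes for $U$, and for $V$ at nodes of the colour dictated by the parity of $|w|$.

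This diagram is flat. Passing through a comb from one attached path to another takes all three colours, so its instance has bounded degree. Give each vertex a switch of probability $1/2$. It adds $F_1$ (for $U$) or $F_2$ (for $V$) to one node of its comb.

If two adjacent vertices are on, the world contains $P(fwf')$ for some $f,f'\in\{1,2\}^*$, and is accepted by Lemma 7.3. Otherwise we fold it into $P(w')$, which we write as
$$p_0\xrightarrow{\,w\,}p_1\xrightarrow{\,2\,}p_2\xrightarrow{\,\overline w\,}p_3\xrightarrow{\,1\,}p_4\xrightarrow{\,w\,}p_5 .$$
Combs that are on go to $p_0$ (for $U$) or $p_5$ (for $V$). The path of an edge $(u,v)$ goes:

- from $p_0$ to $p_1$ if $u$ is on;
- from $p_4$ to $p_5$ if $v$ is on;
- from $p_3$ back to $p_2$ if both are off.

On a comb of $V$ that is off, the attachment nodes now have prescribed images in $\{p_1,p_2\}$. Any two consecutive ones are separated by an edge of colour 2, so the map extends to the comb. The same holds for $U$, with $\{p_3,p_4\}$ and colour 1.

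The rejected worlds are thus the independent sets, so $Q$ is planar-hard, a contradiction. ∎

*Proof of Theorem 7.1.* For $\{i,j,k\}=\{1,2,3\}$, let $J_i$ be the instance of the diagram with two nodes labelled $C_j$ and $C_k$, joined by an edge of colour $i$. It is planar by Lemma 5.5. The ring is robust by Proposition 7.2. Cutting its three hubs by Theorem 6.1 gives
$$N\sqcup J_1\sqcup J_2\sqcup J_3\models Q .$$

Now let $N'$ be any planar context with $N'\sqcup J_3\models Q$. In this context the word $3$ is accepted, so all words are, by Lemma 7.4. Consider the network of three hubs in a row, labelled $C_2$, $A$, $C_1$, and linked by single edges. Every expansion of it contains some $P(w)$, so it is robust. After we cut the middle hub, it folds onto two isolated nodes labelled $C_2$ and $C_1$. Hence $N'\sqcup C_1\sqcup C_2\models Q$.

By renumbering the frame cyclically, we can likewise replace any $J_i$ by $C_j\sqcup C_k$ in any planar context. Doing so three times and merging duplicates proves the claim. ∎

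*Proof of Theorem 4.2.* Assume that $Q$ is not planar-hard, and let $I$ be a planar model. While the current model has a component $C$ that is not a star, choose a frame and replace $C$ by $C_1\sqcup C_2\sqcup C_3$. By Theorem 7.1, the result is a planar model, and it still has a homomorphism to $I$.

The sum of $4^{|C|}$ over all components $C$ decreases at each step. So we reach a model that is a disjoint union of stars. Each of these stars maps into some $I_x$, and therefore $\mathrm{St}(I)\models Q$. ∎

## 8. Queries Determined by Stars

We now prove Theorem 4.3, starting with a finite description of stars.

A *feature* is a loop of some relation of $\sigma$, or an *edge type* $t\subseteq\sigma^\leftrightarrow$. The features of an element $x$ in $I$ are its loops and the types $\{R\in\sigma^\leftrightarrow\mid R(x,y)\in I\}$ of its incident edges. A set $\alpha$ of features defines a possibly empty star $S_\alpha$, with the given loops at the centre and one leaf for each non-empty edge type. The star $I_x$ is homomorphically equivalent to the star defined by the features of $x$.

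The *profile* of $I$ is $\mathrm{pr}(I)=\{\alpha\mid S_\alpha\to I\}$. There are finitely many profiles, and $\mathrm{pr}(I\sqcup J)=\mathrm{pr}(I)\cup\mathrm{pr}(J)$. Each profile $\mathcal E$ is the profile of the planar instance $S_{\mathcal E}=\bigsqcup_{\alpha\in\mathcal E}S_\alpha$. For a TID $\mathcal I$, let $Z_{\mathcal E}(\mathcal I)$ be the probability that the profile of the possible world is contained in $\mathcal E$.

**Proposition 8.1.** *For every profile $\mathcal E$, computing $Z_{\mathcal E}$ is in FP on all TIDs, or is #P-hard on planar TIDs of bounded degree.*

*Proof.* Call the inclusion-maximal members of $\mathcal E$ *spins*. Each spin contains the empty edge type and all subsets of its edge types, as adding these gives a homomorphically equivalent star. An element *fits* if its features are contained in some spin. The profile of a world is contained in $\mathcal E$ exactly when all its elements fit.

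Draw an edge type $t$ by including each $R\in\sigma^\leftrightarrow$ independently with probability $p_R$. Write $t^-$ for the same edge seen from its other end. For spins $\alpha,\beta$, let
$$f_{\alpha\beta}(p)=\Pr(t\in\alpha\text{ and }t^-\in\beta).$$
This is a multilinear polynomial with constant term 1. We distinguish two cases, according to the rank of the matrix $(f_{\alpha\beta})$ over the field of rational functions in $p$.

*Rank one.* By unique factorization, $f_{\alpha\beta}=a_\alpha b_\beta$ for polynomials $a_\alpha,b_\beta$, which we scale to have constant term 1. By multilinearity, no variable occurs both in some $a_\alpha$ and in some $b_\beta$. Setting the variables of $b_\beta$ to zero shows that $a_\alpha$ takes values in $\{0,1\}$ on Boolean inputs. The same holds for $b_\beta$.

Orient the edges of the input arbitrarily. All elements fit exactly when every element $x$ has a spin $\gamma$ such that:

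- $\gamma$ contains the loops of $x$;
- $a_\gamma=1$ on every edge leaving $x$;
- $b_\gamma=1$ on every edge entering $x$.

For different $x$, these events depend on disjoint sets of facts, so their probabilities multiply. Each event is a union, over constantly many spins, of conjunctions of conditions on the individual edges and loops at $x$. Inclusion–exclusion gives its probability in polynomial time.

*Rank at least two.* Fix rationals $p_R\in(0,1)$ for which $M=(f_{\alpha\beta}(p))$ has rank at least two. All entries of $M$ are positive. We proceed in three steps.

*Step 1: choosing two pairs of spins.* Let $T$ be the set of features other than the empty edge type. For a spin $\gamma$ and $t\in T$, let $\delta_t(\gamma)$ be the least number of facts to delete from $t$ so that what remains is empty or in $\gamma$. Thus $\delta_t(\gamma)=0$ exactly when $t\in\gamma$. Consider the polyhedron
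$$\mathrm{conv}\{\delta(\gamma)\mid\gamma\text{ a spin}\}+\mathbb R_{\ge0}^T .$$
Spins are pairwise incomparable. So the sum of the coordinates indexed by $\gamma$ vanishes at $\delta(\gamma)$ and is positive at every other spin. Perturbing this linear form to make all coefficients positive shows that the points $\delta(\gamma)$ are distinct vertices.

Call two spins *adjacent* if their vertices are joined by an edge of the polyhedron. The graph of vertices and bounded edges of a pointed polyhedron is connected. Since the rows of $M$ are not all proportional, there are adjacent spins $\alpha,\alpha'$ with non-proportional rows. The ratio of these two rows then differs at some adjacent spins $\beta,\beta'$. So the submatrix $M_0$ with rows $\alpha,\alpha'$ and columns $\beta,\beta'$ is non-singular.

*Step 2: restricting an element to a pair.* A bounded edge of the polyhedron is the set of minimizers of a linear form with positive integer coefficients. Hence there is a positive integer vector $w$ such that $\alpha,\alpha'$ are exactly the spins minimizing $w\cdot\delta(\gamma)$. Let $k$ be the minimum.

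Attach to an element $x$ exactly $w_t$ copies of each $t\in T$, using fresh leaves for edge types. Each fact of each copy has its own switch, which is off with probability $\varepsilon$. The new leaves fit whenever $x$ does, since their stars are subinstances of that of $x$.

The attached features all lie in a spin $\gamma$ with probability $c_\gamma\varepsilon^{w\cdot\delta(\gamma)}(1+O(\varepsilon))$, for a constant $c_\gamma>0$. Making them lie in both $\alpha$ and $\alpha'$ takes more than $k$ deletions, because some feature of $\alpha$ is not in $\alpha'$. So, given the set $\varphi$ of its other features, $x$ fits with probability
$$\varepsilon^k\bigl(c_\alpha\mathbf 1_{\varphi\subseteq\alpha}+c_{\alpha'}\mathbf 1_{\varphi\subseteq\alpha'}\bigr)+O(\varepsilon^{k+1}).$$

Take a planar bipartite graph with sides $U,V$. Put on each edge $(u,v)$ all facts $R(u,v)$ for $R\in\sigma^\leftrightarrow$, with probabilities $p_R$. Attach the above gadget at each vertex of $U$, and the analogous gadget for $\beta,\beta'$, with minimum $k'$, at each vertex of $V$. Then $Z_{\mathcal E}$ is a polynomial in $\varepsilon$, which we can interpolate. Its coefficient of $\varepsilon^{k|U|+k'|V|}$ is
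$$\sum_{\psi}\ \prod_{x\in U\cup V}c_{x,\psi(x)}\prod_{(u,v)}M_0(\psi(u),\psi(v)).\tag{1}$$
Here $\psi$ ranges over the maps sending $U$ to $\{\alpha,\alpha'\}$ and $V$ to $\{\beta,\beta'\}$, and the $c_{x,\gamma}$ are the constants of the gadget at $x$.

We can adjust these vertex weights. Take a minimal feature in $\alpha\setminus\alpha'$ and attach one more copy of it to $x$, with one fact of probability $q$ and all other facts certain. This multiplies $c_{x,\alpha'}$ by $1-q$ and leaves $c_{x,\alpha}$ unchanged. The same works with the roles exchanged, and for $\beta,\beta'$. After normalization, we can therefore compute (1) for arbitrary positive rational vertex weights. All attachments preserve planarity and increase degrees by at most a constant.

*Step 3: counting independent sets.* Let $G$ be a planar bipartite graph of bounded degree. Replace each edge by a path of length three, whose inner vertices have weights $(1,\lambda)$ and $(1,1)$. The path acts as an edge with matrix
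$$K=M_0\,\mathrm{diag}(1,\lambda)\,M_0^{\mathsf T}M_0 .$$
The entries of $K$ are affine in $\lambda$ and positive for $\lambda\ge0$, and $\det K=\lambda(\det M_0)^3$. So $\rho=K_{11}K_{22}/(K_{12}K_{21})$ equals 1 at $\lambda=0$ and at no $\lambda>0$. It is thus a non-constant quotient of polynomials of degree at most two, and takes each value at most twice.

Scaling rows and columns turns $K$ into $\left(\begin{smallmatrix}1&1\\1&\rho\end{smallmatrix}\right)$, and the scaling can be absorbed in the vertex weights. We can thus evaluate $\sum_{S}\rho^{e(S)}$, where $S$ ranges over the vertex sets of $G$ and $e(S)$ counts the edges inside $S$. Taking $\lambda=1,2,\dots$ gives enough distinct values of $\rho$ to interpolate this polynomial. Its constant term is the number of independent sets of $G$. ∎

*Proof of Theorem 4.3.* The instance $\mathrm{St}(I)$ is homomorphically equivalent to $S_{\mathrm{pr}(I)}$. Hence $Q^\star$ is the union of the finitely many CQs $S_{\mathcal E}$ that satisfy $Q$, and its value depends only on the profile.

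By Möbius inversion in the poset of profiles, there are integers $\mu_{\mathcal E}$ such that the indicator of $I\not\models Q^\star$ equals $\sum_{\mathcal E\supseteq\mathrm{pr}(I)}\mu_{\mathcal E}$. Therefore
$$\Pr\nolimits_{\mathcal I}(\neg Q^\star)=\sum_{\mathcal E}\mu_{\mathcal E}Z_{\mathcal E}(\mathcal I).$$
If every $Z_{\mathcal E}$ with $\mu_{\mathcal E}\ne0$ is in FP, then $Q^\star$ is safe.

Otherwise, one of them is #P-hard on planar TIDs of bounded degree, by Proposition 8.1. Adding a certain, disjoint copy of $S_{\mathcal E'}$ to $\mathcal I$ restricts the sum to $\mathcal E\supseteq\mathcal E'$. As $\mathcal E'$ ranges over all profiles, we get a triangular system that determines every $\mu_{\mathcal E}Z_{\mathcal E}(\mathcal I)$. So $Q^\star$ is planar-hard. ∎

## 9. Limits of the Dichotomy Result

Our reductions rely on the fact that many copies of a planar model fit in the plane. To prove Theorem 4.5, we use models that exhaust the genus by themselves. Fix $g\ge1$.

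**The models.** Represent the orientable surface of genus $g$ by a $4g$-gon with its sides identified, so that all corners become one point $o$. Cut the polygon by diagonals into $4g-2$ triangles, and subdivide each of them regularly into $n^2$ triangles. For all $n$ at least some $n_0$, the resulting graph $G_n$ is simple and each of its 3-cycles is a face. It has $(2g-1)n^2+2-2g\ge n^2$ vertices. The vertex $o$ has degree $12g-6$, and all other vertices have degree 6.

The signature has $12g-6$ *special* relations, 11 *ordinary* relations, and a further relation $U$. The instance $T_n$ has one fact on each edge of $G_n$, in an arbitrary direction. The edges at $o$ use each special relation once. The other edges receive ordinary relations greedily, so that edges sharing a vertex have different relations. We fix these choices so that $T_n$ is computable in time polynomial in $n$.

An automorphism of $G_n$ that preserves the relation of each edge fixes $o$, and fixes all neighbours of any fixed vertex. It is therefore the identity.

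Let $\mathrm{Err}$ be the UCQ stating that there is a loop, or that two facts with different relations lie on the same pair of elements, where $U$-facts are ignored in both conditions. The instance $T_n$ violates $\mathrm{Err}$. The *6-core* of a graph is its largest subgraph of minimum degree at least 6.

**Lemma 9.1.** *Let $I$ have genus at most $g$, and let $I'\subseteq I$ violate $\mathrm{Err}$. Every homomorphism $h\colon T_n\to I'$ is an isomorphism from $G_n$ onto a connected component of the 6-core $K$ of the Gaifman graph of $I$.*

*Proof.* As $I'$ violates $\mathrm{Err}$, the edges at any vertex of $G_n$ are sent to distinct edges. So the image of $G_n$ has minimum degree at least 6, and lies in $K$. Euler's formula gives
$$\sum_{v\in K}(\deg_Kv-6)\le12g-12 .$$
The vertex $h(o)$ alone contributes at least $12g-12$. Hence it has degree exactly $12g-6$ in $K$, and all other vertices have degree 6.

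All edges of $K$ at $h(o)$ thus carry special facts in $I'$. Every vertex other than $o$ has an ordinary edge, so none of them is sent to $h(o)$. It follows that $h$ maps the edges at each vertex bijectively to the edges of $K$ at its image. So $h$ is a covering of a component of $K$. All its fibres have the same size, and that of $h(o)$ has size one. ∎

*Proof of Theorem 4.5.* (1) Let $Q_1=\mathrm{Err}\vee\bigvee_{n\ge n_0}T_n$. Each $T_n$ is a model. It is minimal, because by Lemma 9.1 any homomorphism from some $T_{n'}$ into it uses every edge.

Consider a TID of genus at most $g$. The event $\neg\mathrm{Err}$ is a conjunction of conditions on individual edges and loops, so its probability is easy to compute. We may assume that this probability is positive. Conditioned on $\neg\mathrm{Err}$, distinct edges remain independent.

Compute the 6-core. For each of its components $K'$, at most one $G_n$ has the right size. Every edge of $G_n$ lies in exactly two triangles, so an isomorphism $h\colon G_n\to K'$ is determined by the image of one ordered triangle. We can thus list all these isomorphisms in polynomial time.

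Two distinct isomorphisms put different relations on some edge of $K'$. Under $\neg\mathrm{Err}$, their images cannot both be present. By Lemma 9.1,
$$\Pr(\neg Q_1)=\Pr(\neg\mathrm{Err})\prod_{K'}\Bigl(1-\sum_{h\colon G_n\cong K'}\Pr\bigl(h(T_n)\text{ is present}\mid\neg\mathrm{Err}\bigr)\Bigr).\tag{2}$$
Each conditional probability is a product over edges, so (2) is computable in polynomial time.

(2) Let $\Pi$ be the following problem. The input gives the probabilities of independent events $e_{ij}$ for $1\le i\le j\le n$. The output is the probability that $e_{ii},e_{ij},e_{jj}$ all occur for some $i<j$. This problem is #P-hard: with probability $1/2$ for the $e_{ii}$, and 0 or 1 for the others, it counts independent sets. For a set $\Lambda$ of integers $n\geq n_0$, let $\Pi_\Lambda$ equal $\Pi$ when $n\in\Lambda$, and 0 otherwise.

Choose distinct vertices $v_{ij}$ of $G_n$ in polynomial time, write $U_{ij}$ for the fact $U(v_{ij},v_{ij})$, and let
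$$Q_\Lambda=\mathrm{Err}\ \vee\bigvee_{n\in\Lambda}\ \bigvee_{1\le i<j\le n}\bigl(T_n\cup\{U_{ii},U_{ij},U_{jj}\}\bigr).$$
Suppose that membership of $n$ in $\Lambda$ is decidable in time polynomial in $n$. Listing isomorphisms as above tests $Q_\Lambda$ in polynomial time on instances of genus at most $g$.

On these instances, $\mathrm{PQE}(Q_\Lambda)$ is equivalent to $\Pi_\Lambda$. In one direction, multiply the term of $h$ in (2) by the value of $\Pi_\Lambda$ on the probabilities of the facts $h(U_{ij})$. In the other, take $T_n$ with certain facts, and give $U_{ij}$ the probability of $e_{ij}$.

We choose $\Lambda$ by Ladner's delayed diagonalization [Lad75]. Enumerate the clocked polynomial-time machines, and consider these requirements:

- requirement $2i$: the $i$-th machine does not compute $\Pi_\Lambda$;
- requirement $2i+1$: the $i$-th oracle machine does not compute $\Pi$ with oracle $\Pi_\Lambda$.

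Process $n=n_0,n_0+1,\dots$ in order, starting with requirement 0. At $n$, run $n$ steps of an exhaustive search for an input witnessing the current requirement, using only the membership of smaller integers. If a witness is found, move to the next requirement. Put $n$ in $\Lambda$ exactly when the current requirement is even. This decides membership in time polynomial in $n$.

If the process stayed forever at an even requirement, $\Lambda$ would be cofinite and $\Pi_\Lambda$ would be in FP. If it stayed at an odd one, $\Lambda$ would be finite and $\Pi$ would reduce to $\Pi_\Lambda$. As $\Pi$ is easy for bounded $n$, either case puts $\Pi$ in FP. So, if $\mathrm{FP}\ne\#\mathrm P$, all requirements are met. Then $\Pi_\Lambda$ is not in FP, and it is not #P-hard, because $\Pi\in\mathrm{FP}^{\#\mathrm P}$. ∎

## 10. Conclusions

Over arity-two signatures, the dichotomy for homomorphism-closed queries holds on planar instances, once equivalence of queries is taken on these instances. Hardness already arises at a degree bound that depends only on the query. Unless $\mathrm{FP}=\#\mathrm P$, no such dichotomy holds under any positive bound on the orientable genus.

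We leave three questions open. First, our reductions interpolate over probabilities, and we do not know whether planar hardness persists when all probabilities lie in $\{1/2,1\}$, or all equal $1/2$. Second, we have not treated non-orientable surfaces. The projective plane would need a different construction, since its graphs have an empty 6-core. Third, the queries of Section 9 are given as infinite unions, and a dichotomy in positive genus may still hold for restricted languages such as monadic Datalog.
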